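# How Much Worse Than Random Guessing Can the Lasso Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under an i.i.d. Gaussian design, the Lasso tradeoff diagram is bounded above by the line $\mathrm{FDP}=1-\epsilon$, the error rate of a random guess when a fraction $\epsilon$ of the variables are signals. We find what replaces this line when the design is arbitrary. If a fraction $\theta\le 1/2$ of the signals carry the less common sign, the sharp ceiling is $(1-\epsilon)/(1-\epsilon+\theta\epsilon)$. It holds in finite samples, conditionally on the selected model. For every prior of finite variance and every sampling ratio $\delta$, it is approached by standardized designs, including correlated Gaussian ones. With symmetric effects, the odds that a discovery is true can thus fall to half those of a random guess, and no further. We also determine the complete diagram over all designs when $\delta\ge1$. For $\delta<1$, the Upper Bound Theorem for polytopes gives two phase transitions: perfect selection is achievable if and only if $\delta\ge 2\epsilon/(1+\epsilon)$, and selection of all the nulls and no signals if and only if $\delta\ge 2(1-\epsilon)/(2-\epsilon)$. Finally, the ceiling holds along the whole Lasso path unless the path is exponentially long, and this exception does occur.

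## 1 Introduction

Let $y=X\beta+z$, where $X\in\mathbb R^{n\times p}$ has columns $X_j$. For $\lambda>0$, a Lasso solution is a minimizer of
$$\tfrac12\|y-Xb\|_2^2+\lambda\|b\|_1 .$$
Write $R$ for the number of its nonzero entries and $V$ for the number of these with $\beta_j=0$. If $\beta$ has $k$ nonzero entries, the false discovery, true positive and false positive proportions are
$$\mathrm{FDP}=\frac{V}{R\vee1},\qquad \mathrm{TPP}=\frac{R-V}{k\vee 1},\qquad \mathrm{FPP}=\frac{V}{(p-k)\vee1}.$$

Wang, Yang, Bu and Su [1] determined the achievable pairs (TPP, FDP) for i.i.d. Gaussian designs with $n/p\to\delta$ and $k/p\to\epsilon$. To the lower boundary of [2] they added two upper constraints: the Lasso selects at most $n$ variables, and it does at least as well as a random guess. Neither sounds like a fact about Gaussian matrices, and the simulations in [1] find nearly the same diagram for several other designs. The first constraint is indeed linear algebra. We ask whether the second is a property of the Lasso, and if not, what takes its place.

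Throughout, the coefficients are i.i.d. and independent of $X$. The design therefore cannot be tailored to the support, and a null is statistically indistinguishable from a signal until $y$ is observed.

### 1.1 Prior Art and Our Contribution

The diagrams in [1, 2, 3] concern i.i.d. Gaussian designs, as does the SLOPE diagram in [4], which has the same upper line $1-\epsilon$. Celentano, Montanari and Wei [5] describe the Lasso for a given well-conditioned Gaussian covariance. Breheny [6] bounds a marginal false discovery rate, under assumptions on the correlations of the noise features. Designs on which the Lasso predicts or estimates poorly appear in [7, 8]. We know of no earlier sharp bound on its false discovery rate over all designs.

Our upper bound combines a standard invariance of the optimality conditions, visible in the polyhedral description of selection events [9], with Harris's inequality [10]. The harder direction is sharpness. Shrinkage of selected variables can push a correlated null into the model, as in failures of the irrepresentable condition [11]. We use this effect to make the Lasso, with unit-norm columns, evaluate a prescribed ReLU network on the unknown coefficients. That quadratic programs can represent ReLU units is known [12].

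For $\delta<1$ we use cyclic polytopes, whose role in nonnegative recovery was explained by Donoho and Tanner [13], and McMullen's Upper Bound Theorem [14]. Exponentially long paths were constructed in [15, 16] for specially chosen data. Our example must work for a random response, and uses iterated tent maps as in [17].

## 2 Main Results

The coefficients $\beta_j$ are i.i.d. copies of $\Pi$, where $\mathbb P(\Pi\ne0)=\epsilon\in(0,1)$, and are independent of $(X,z)$. Put
$$\pi_\pm=\mathbb P(\pm\Pi>0),\qquad \theta(\Pi)=\frac{\min(\pi_+,\pi_-)}{\epsilon},\qquad q_\theta=\frac{1-\epsilon}{1-\epsilon+\theta\epsilon}.$$
Theorem 1 needs no other assumption. Elsewhere, as in [1], we assume that $\mathbb E\Pi^2<\infty$, that $z\sim N(0,\sigma^2I)$ with $\sigma\ge0$ is independent of $X$, and that $n/p\to\delta\in(0,\infty)$. A design is *standardized* if its columns have unit norm. We write "whp" for "with probability tending to one", and ignore integer rounding where it is immaterial.

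### 2.1 The Sharp Ceiling

Let $\Lambda\subset(0,\infty)$ be a fixed interval or finite set. For $s\in\{0,\pm1\}^p$, let $E_s$ be the event that some Lasso solution with $\lambda\in\Lambda$ has sign vector $s$. Put $R_s=\#\{j:s_j\neq0\}$ and $V_s=\#\{j:s_j\ne0,\ \beta_j=0\}$. Let $N(\Lambda)=\sum_s\mathbf 1_{E_s}$ count the sign vectors that occur.

**Theorem 1 (The ceiling).** *Let $\theta=\theta(\Pi)$. For every design and noise distribution:*

*(a) Conditionally on any $E_s$ of positive probability, $V_s$ is stochastically dominated by $\mathrm{Bin}(R_s,q_\theta)$. In particular, $\mathbb E\,\mathrm{FDP}\le q_\theta$ at any fixed $\lambda$ where the solution is almost surely unique.*

*(b) For $t>0$,*
$$\mathbb P\big(V\ge q_\theta R+t\text{ for some solution with }\lambda\in\Lambda\big)\le e^{-2t^2/p}\,\mathbb E N(\Lambda).$$

When solutions are unique, part (b) covers any choice of $\lambda$ from a fixed grid of $e^{o(p)}$ values, including cross-validation.

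**Theorem 2 (Sharpness for every prior).** *Fix $\Pi$, $\delta>0$ and $\eta>0$. There are $\sigma_0,\kappa>0$ and deterministic standardized designs such that, for $\lambda=1$ and each $\sigma\le\sigma_0$, whp the solution is unique and*
$$R\ge\kappa p,\qquad \mathrm{FDP}\ge q_{\theta(\Pi)}-\eta .$$
*The same holds for designs with i.i.d. $N(0,\Sigma/n)$ rows, where $\Sigma$ is a singular block-diagonal correlation matrix with blocks of fixed size.*

Since $q_\theta\ge q_{1/2}>1-\epsilon$, every prior admits designs on which the Lasso is worse than random guessing. The worst case does not depend on the effect sizes at all. If the effects have a single sign, it is $\mathrm{FDP}=1$.

The mechanism is as follows. The other variables can push coordinate $j$ in one direction, say upward. A small push selects $j$ when $\beta_j\ge0$, while a negative signal cancels the push and goes undetected. Theorem 1 says that nothing worse can happen.

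### 2.2 The Tradeoff Diagram over All Designs

**Definition 2.1.** For $\theta\in[0,1/2]$, a pair $(u,a)$ belongs to $\mathcal A_\theta$ if the following holds for every $\eta>0$. There are a prior with $\theta(\Pi)\ge\theta$, a noise level, and deterministic sequences of standardized designs and penalties, such that whp the solution is unique and $(\mathrm{TPP},\mathrm{FPP})$ is within $\eta$ of $(u,a)$.

Define
$$\mathcal P_\theta=\{(u,a)\in[0,1]^2:\ u\ge\theta a,\ \ \epsilon u+(1-\epsilon)a\le\delta\},\qquad \psi(x)=\frac{2x}{1+x}.$$
In the coordinates of [1], the part of $\mathcal P_\theta$ with positive power is
$$0\le \mathrm{fdp}\le\min\Big\{q_\theta,\ \frac{1-\epsilon}{1-\epsilon+\epsilon\,\mathrm{tpp}},\ 1-\frac\epsilon\delta\,\mathrm{tpp}\Big\}.$$

**Theorem 3 (The design-free diagram).**

*(a) $\mathcal A_\theta\subset\mathcal P_\theta$, with equality if $\delta\ge1$.*

*(b) If $\delta\ge\psi(1-\epsilon+\theta\epsilon)$, then $\mathcal A_\theta$ contains all of $\mathcal P_\theta\cap\{u\le a\}$, including the worst corner $(\theta,1)$. If $\delta$ is smaller and $\theta<1/2$, then $(\theta,1)\notin\mathcal A_\theta$.*

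*(c) If $\delta\ge\psi(\epsilon)$, then $\mathcal A_0$ contains all of $\mathcal P_0\cap\{u\ge a\}$, including the best corner $(1,0)$. If $\delta$ is smaller, then $(1,0)\notin\mathcal A_0$.*

Thus, for unrestricted priors and $\delta\ge\psi(\max\{\epsilon,1-\epsilon\})$, the only nontrivial constraint of [1] that survives is $R\le n$.

The definition of achievability in [1] allows adaptive penalties. The next theorem explains why Definition 2.1 does not, and shows that the factor $\mathbb EN(\Lambda)$ in Theorem 1 cannot be dropped.

**Theorem 4 (Long paths break the ceiling).** *Let $\Pi$ be bounded with nonzero mean, let $\sigma=0$, and fix $\delta>0$. There are $\kappa>0$ and deterministic standardized designs such that whp, for some $\lambda$, the solution is unique and selects at least $\kappa p$ variables, at most two of which are signals.*

## 3 Proofs

Recall that $b$ is a solution if and only if $X^\top(y-Xb)\in\lambda\,\partial\|b\|_1$, and that all solutions share the same residual. A coordinate is *strictly inactive* if its subgradient in this condition lies in $(-1,1)$. It then vanishes in every solution.

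### 3.1 Proof of Theorem 1

**Lemma 3.1.** *Fix $X,z,\lambda$, and let $b$ be a solution for the coefficients $\beta$. Suppose $v$ vanishes off the support of $b$ and $v_jb_j\ge0$ for all $j$. Then $b+v$ is a solution for $\beta+v$, with the same signs.*

*Proof.* Neither the residual nor the subdifferential changes. ∎

*Proof of Theorem 1.* Fix $s$. Condition on $X$ and $z$, on the set $J=\{j:s_j\ne0,\ s_j\beta_j\ge0\}$, and on all $\beta_j$ with $j\notin J$. The variables $s_j\beta_j$, $j\in J$, are then independent and nonnegative. Each equals zero with probability
$$\frac{1-\epsilon}{1-\epsilon+\pi_{s_j}}\le q_\theta .$$
The event $\{V_s\ge t\}$ is decreasing in these variables, and $E_s$ is increasing by Lemma 3.1. Harris's inequality says that an increasing event and a decreasing event are negatively correlated under a product measure. Applying it and averaging over the conditioning gives
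$$\mathbb P(E_s,\ V_s\ge t)\le\mathbb P(E_s)\,\mathbb P(\mathrm{Bin}(R_s,q_\theta)\ge t).$$
This proves (a). For (b), replace $t$ by $q_\theta R_s+t$, apply Hoeffding's inequality, and sum over $s$. ∎

### 3.2 Two Construction Lemmas

A *module* is a pair $(Z,c)\in\mathbb R^{d\times m}\times\mathbb R^m$ with $\|Z_j\|_2\le1/2$ and $|c_j|\le6/5$ for all $j$. Its *tilted problem*, with input $\beta\in\mathbb R^m$ and perturbation $e\in\mathbb R^m$, is
$$\min_b\ \tfrac12\|Z(b-\beta)\|_2^2+\lambda(\|b\|_1-c^\top b)-e^\top b. \tag{1}$$
We first embed (1) in a standardized Lasso problem.

Let $L\ge2$, and choose $A\in\mathbb R^{L\times L}$ with $\Gamma:=A^\top A=(I+\mathbf 1\mathbf 1^\top)/2$. A bar denotes an average over $l=1,\dots,L$, so $\bar A$ is the average column. With $\rho=(L+1)/(2L)>1/2$,
$$\|cA_l+t\bar A\|_2^2=(1-\rho)c^2+\rho(c+t)^2 .$$
If $|c|\le6/5$, this takes every value in $[3/4,1]$ at some $t\in[-3,3]$. We can therefore choose $t_0,\dots,t_m\in[-3,3]$ so that the following columns in $\mathbb R^d\times\mathbb R^L$ have unit norm:

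- $m$ *nodes* $(Z_j,\ c_jA_1+t_j\bar A)$;
- $L$ *anchors* $(0,\ A_l)$;
- for each $l$, $K$ *feeders* $\pm(0,\ A_l/2+t_0\bar A)$ of type $l$, with signs to be chosen.

Let $N_l$ be the corresponding signed sum of the true coefficients of the feeders of type $l$. The feeders contribute $(0,AB)$ to $y$, where $B_l=N_l/2+t_0\bar N$. Put $s=\operatorname{sign}(B)$ and $t=(t_1,\dots,t_m)$, and split the noise as $z=(z',z'')$.

**Lemma 3.2 (Embedding).** *Suppose $|\bar s|<1/6$. Suppose that (1), with input $s_1\beta^{\rm node}$ and $e=s_1(\lambda\bar s\,t+Z^\top z')$, has a unique minimizer $b$, and that*
$$\min_l|B_l|>3\|b-s_1\beta^{\rm node}\|_1+\|\beta^{\rm anchor}+A^{-1}z''-\lambda\Gamma^{-1}s\|_\infty. \tag{2}$$
*Then the Lasso solution is unique and equals $s_1b$ on the nodes. All feeders are strictly inactive, as are the nodes that are strictly inactive in (1).*

We will use the following special case twice.

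**The two-anchor embedding.** Let $\sigma=0$, $\mu=\mathbb E\Pi>0$ and $L=2$. Give the feeders of type 1 the sign $+$ and those of type 2 the sign $-$. As $K\to\infty$, $B/K\to(\mu/2,-\mu/2)$ in probability, so whp $s_1=1$, $\bar s=0$ and $e=0$. Hence the conclusion of Lemma 3.2 holds whp, simultaneously for all $\lambda$ in a fixed bounded set at which (1) has a unique minimizer satisfying
$$\|b-\beta^{\rm node}\|_1\le\mu K/10. \tag{3}$$

A *network* consists of a strictly lower triangular $W\in\mathbb R^{m\times m}$ and a vector $o\in\mathbb R^m$. Given $\beta$ and $\lambda$, it computes successively
$$h_j=\beta_j+\lambda o_j+\sum_{i<j}W_{ji}\Delta_i,\qquad \Delta_j=(h_j)_+-\beta_j .$$

**Lemma 3.3 (Networks).** *Fix a network, numbers $H,\tau>0$ and a compact $\Lambda\subset(0,\infty)$. There are a module with $Z$ invertible and an $r\in(0,1)$ with the following property. Whenever $\|\beta\|_\infty\le H$, $\lambda\in\Lambda$ and $\|e\|_\infty\le r$, the minimizer of (1) satisfies $\|b-h_+\|_\infty<\tau$, and every $j$ with $h_j\le-\tau$ is strictly inactive.*

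Both lemmas are proved in Appendix A.

### 3.3 Proof of Theorem 2

Replacing $\Pi$ by $-\Pi$ if necessary, assume $\pi_+=\theta\epsilon$. Constants in $O(\eta)$ depend only on $\epsilon$, and it suffices to reach $q_\theta-O(\eta)$.

*Step 1: the network.* The embedding will supply i.i.d. inputs with the law of $s_1\Pi$, where $s_1$ is a random sign. We say the network is *on* if $s_1=1$, and also if $s_1=-1$ and $\theta=1/2$. Otherwise it is *off*. The *ideal set* consists of the nodes with nonnegative input when the network is on, and is empty when it is off.

Choose $\tau,H_0>0$ with $\mathbb P(\Pi\ne0,\ |\Pi|\notin[4\tau,H_0])\le\eta$. If $\theta=1/2$, use the one-node network $h=\beta+2\tau$.

If $\theta<1/2$, the network must first detect $s_1$. The function $x\mapsto\mathbb E\min(\Pi,x)$ determines the law of $\Pi$, which is not symmetric. So there are a number $x$ and an affine function $\ell$ with
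$$\ell\big(\mathbb E\min(\Pi,x)\big)=2\tau,\qquad \ell\big(\mathbb E\min(-\Pi,x)\big)=-H_0-2\tau .$$
Let the first $m_0$ nodes have $h_i=\beta_i-x$, so that $\Delta_i=-\min(\beta_i,x)$. Let a further $m_0/\eta$ nodes have
$$h_j=\beta_j+\ell\Big(-\frac1{m_0}\sum_{i\le m_0}\Delta_i\Big).$$
For large $m_0$, with probability at least $1-\eta$, the last term lies in $[\tau,3\tau]$ when the network is on, and is at most $-H_0-\tau$ when it is off.

In either case, choose $H$ so that all inputs are at most $H$ in absolute value with probability at least $1-\eta$. Call node $j$ *regular* if all inputs obey this bound and either $j$ is in the ideal set with $h_j\ge\tau$, or $j$ is outside it with $h_j\le-\tau$. For either sign $s_1$, the expected fraction of irregular nodes is $O(\eta)$. Lemma 3.3, with $\Lambda=\{1\}$, now gives a module and a tolerance $r$.

*Step 2: one block.* Give half the feeders of each type each sign. By the central limit theorem, as $K\to\infty$ the vector $s$ converges in law to $(\operatorname{sign}(g_l/2+t_0\bar g))_{l\le L}$, with $g_l$ i.i.d. standard normal. The average of these signs tends to zero in probability as $L\to\infty$, because $\bar g\to0$. Fix $L$ so that $\mathbb P(|\bar s|>r/6)\le\eta$ for all large $K$.

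Next take a direct sum of copies of the module with $m\ge L/\eta$ nodes in total, and embed it. The resulting block has $d_0=m+L$ rows and $d_0+LK$ columns. The sign $s_1$ is symmetric and independent of the node coefficients.

If $\|z\|_2\le r$ and $|\bar s|\le r/6$, the perturbation in Lemma 3.2 has $\|e\|_\infty\le r$. Since $Z$ is invertible, the optimality condition of (1) bounds $\|b-s_1\beta^{\rm node}\|_1$ independently of $K$. Meanwhile $\min_l|B_l|\to\infty$ in probability, so (2) holds with high probability for large $K$.

Call the coefficient vector of the block *good* if, for every $\|z\|_2\le r$, the solution is unique, the regular nodes in the ideal set are selected, and the other regular nodes and all feeders are strictly inactive. By Lemmas 3.2 and 3.3, this has probability $1-O(\eta)$ for all large $K$.

For each good coefficient vector, these nonvanishing and strict inactivity conditions persist under sufficiently small changes of the matrix. This follows from compactness of the noise ball and upper semicontinuity of the solution set. We can therefore perturb the block to a standardized matrix with columns in general position, losing at most $\eta$ in the probability of being good. For such a matrix, every response gives a unique solution with at most $d_0$ nonzero entries [18].

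*Step 3: many blocks.* Let $D$ be block diagonal with $M=p/(d_0+LK)$ copies of this block. For large $K$ it has fewer than $n$ rows, and we obtain $X$ by appending zero rows. If $\sigma$ is small, whp at most $\eta M$ blocks have noise of norm greater than $r$.

In a good block with small noise, the selected and ideal sets differ only in anchors and irregular nodes. In any other block they differ in at most $2d_0$ elements. By the law of large numbers, whp they differ in $O(\eta)mM$ elements overall.

Let $\gamma\ge1/3$ be the probability that a block is on. The ideal sets together contain $(\gamma(1-\epsilon)+o(1))mM$ nulls and $(\gamma\theta\epsilon+o(1))mM$ signals. Hence $R$ is linear in $p$ and $\mathrm{FDP}=q_\theta+O(\eta)$.

*Step 4: Gaussian designs.* Let $X=GD$, where $G\in\mathbb R^{n\times d_0M}$ has i.i.d. $N(0,1/n)$ entries. The rows of $X$ are i.i.d. $N(0,\Sigma/n)$ with $\Sigma=D^\top D$.

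For a solution $\hat\beta$, put $v=G^\top(y-X\hat\beta)$, so that $D^\top v\in\partial\|\hat\beta\|_1$. Then $\hat\beta$ also solves the Lasso with design $D$ and noise
$$\tilde z=v-D(\beta-\hat\beta)=\big(I-(G^\top G)^{-1}\big)v+(G^\top G)^{-1}G^\top z .$$
This noise is the same for all solutions, so $\hat\beta$ is unique.

The nodes and anchors of a block form a square matrix whose inverse is bounded independently of $K$, provided the perturbation in Step 2 is small. Thus $\|v\|_2^2\le CM$ with $C$ independent of $K$. Standard bounds on Gaussian singular values give, whp and for large $K$,
$$\|\tilde z\|_2^2\le C'(K^{-1}+\sigma^2)M,$$
with $C'$ independent of $K$ and $\sigma$. For large $K$ and small $\sigma$, at most $\eta M$ blocks therefore have noise of norm greater than $r$. Goodness covers all smaller noise vectors simultaneously, so the count in Step 3 applies. ∎

### 3.4 Proof of Theorem 3

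We need two lemmas on polytopes, proved in Appendix B.

**Lemma 3.4.** *Fix $\lambda$ and take $e=0$. Let $\Pi$ be finitely supported, and let $o\in\{0,1\}$ satisfy $\Pi+o\ge0$. Put $x=\mathbb P(\Pi+o>0)$ and $T=\{j\le m:\beta_j+o>0\}$. Suppose $\psi(x)<\delta'<1$, and let $d=\lfloor\delta'm\rfloor$. There are two modules with $d$ rows for which, whp as $m\to\infty$, problem (1) has a unique minimizer and $\|b-\beta\|_1\le2m$. Its support is $T$ for the first module, and a superset of $T$ of size $d$ for the second.*

**Lemma 3.5.** *Let $X\in\mathbb R^{n\times p}$ with $n<p$, and let $\xi\in\{\pm1\}^p$. Let $\mathcal F$ consist of the sets $\{j:\xi_jb_j>0\}$, where $b$ is the unique Lasso solution for some response and penalty. If $T$ contains each index independently with probability $x$, then*
$$\mathbb P(T\in\mathcal F)\le2\,\mathbb P\big(\mathrm{Bin}(p-\lceil n/2\rceil,x)\le n/2\big).$$
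*Consequently, if $x_0\in(0,1)$ and $\delta<\psi(x_0)$, there is $\zeta>0$ such that whp $T$ has Hamming distance more than $\zeta p$ from $\mathcal F$. This holds uniformly in $X$, $\xi$ and $|x-x_0|\le\zeta$.*

**Achievability.** Take $\sigma=0$ and $\lambda=1/8$. For $\alpha\in[\eta,1]$, let a signal equal $H$, $1$ or $-1$ with probabilities $\eta$, $\alpha-\eta$ and $1-\alpha$. We divide the variables into groups of the following kinds. The three scalar modules are solved by soft thresholding.

| Group | Selected variables | Limit of (TPP, FPP) | Rows per variable |
|---|---|---|---|
| feeders | none | $(0,0)$ | $0$ |
| $Z=1/2,\ c=0$ | $\beta_j\ne0$ | $(1,0)$ | $1$ |
| $Z=1/10,\ c=1.16$ | all, as $b_j=\beta_j+2$ | $(1,1)$ | $1$ |
| $Z=1/10,\ c=1.04$ | $\beta_j\ge0$, as $b_j=(\beta_j+\frac12)_+$ | $(\alpha,1)$ | $1$ |
| Lemma 3.4, $o=1$ | $T$, or a superset | $(\alpha,1)$ or $(\frac{\delta'-1+\epsilon}{\epsilon},1)$ | $\delta'>\psi(1-\epsilon+\alpha\epsilon)$ |
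| Lemma 3.4, $o=0,\ \alpha=1$ | $T$, or a superset | $(1,0)$ or $(1,\frac{\delta'-\epsilon}{1-\epsilon})$ | $\delta'>\psi(\epsilon)$ |

Take the direct sum of the modules and use the two-anchor embedding, reserving at least $\eta p$ variables as feeders. We have $\|b-\beta^{\rm node}\|_1\le2p$ whatever the value of $H$, while $\mu\ge\epsilon(\eta H-1)$. So (3) holds for a large constant $H$. The limit of (TPP, FPP) and the number of rows per variable are then the weighted averages of the entries in the table. Unused rows are set to zero.

If $\delta\ge1$, take $\alpha=\max(\theta,\eta)$. The polygon $\mathcal P_\theta$ has vertices $(0,0)$, $(1,0)$, $(1,1)$ and $(\theta,1)$, so the first four groups approximate each of its points within $O(\eta)$.

If $\psi(1-\epsilon+\theta\epsilon)\le\delta<1$, the polygon $\mathcal P_\theta\cap\{u\le a\}$ has vertices
$$(0,0),\quad(\theta,1),\quad\Big(\frac{\delta-1+\epsilon}{\epsilon},1\Big),\quad(\delta,\delta).$$
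With the same $\alpha$ and a suitable $\delta'=\delta+O(\eta)$, each vertex is approximated using at most $\delta'$ rows per variable. The last is a mixture of $(1,1)$ and $(0,0)$. Turning a further $O(\eta)$ fraction of the variables into feeders brings the row count below $n$.

If $\psi(\epsilon)\le\delta<1$, take $\alpha=1$ and argue in the same way with the vertices $(0,0)$, $(1,0)$, $(1,\frac{\delta-\epsilon}{1-\epsilon})$ and $(\delta,\delta)$ of $\mathcal P_0\cap\{u\ge a\}$.

**Impossibility.** Consider a sequence as in Definition 2.1. A unique solution has at most $n$ nonzero entries, so $\epsilon u+(1-\epsilon)a\le\delta$.

Let $E_j^\pm$ be the event that some solution has $\pm b_j>0$, and put $a_\pm=p^{-1}\sum_j\mathbb P(E_j^\pm\mid\beta_j=0)$. By Lemma 3.1, $E_j^\pm$ is increasing in $\pm\beta_j$. Therefore
$$\frac1p\sum_j\mathbb P(E_j^\pm,\ \pm\beta_j>0)\ge\pi_\pm a_\pm,\qquad \frac1p\sum_j\mathbb P(E_j^\pm,\ \pm\beta_j<0)\le\pi_\mp a_\pm. \tag{4}$$
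Since the solution $\hat\beta$ is unique whp, for large $p$ we obtain
$$a_++a_-=a+O(\eta),\qquad \pi_+a_++\pi_-a_-\le\epsilon u+O(\eta). \tag{5}$$
As $\pi_\pm\ge\theta\epsilon$, letting $\eta\to0$ gives $u\ge\theta a$. This completes (a).

Suppose $(u,a)=(1,0)$. Generate $\beta$ by drawing an independent nonzero effect, with sign $\xi_j$, for every $j$, and keeping those in an independent random set $T$ of density $\epsilon$. By (4) and (5), the expected number of signals selected with the wrong sign is $O(\eta)p$. So $F=\{j:\xi_j\hat\beta_j>0\}$ satisfies $\mathbb E|F\triangle T|=O(\eta)p$. If $\delta<\psi(\epsilon)$ and $\eta$ is small, this contradicts Lemma 3.5, applied conditionally on $\xi$. This completes (c).

Finally, suppose $(u,a)=(\theta,1)$ with $\theta<1/2$, and assume by symmetry that $\pi_+\le\pi_-$. Then (5) reads
$$\pi_+(a_++a_-)+(\pi_--\pi_+)a_-\le\theta\epsilon+O(\eta).$$
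This forces $\pi_+=\theta\epsilon+O(\eta)$, and then $a_-=O(\eta)$ and $a_+=1-O(\eta)$.

Let $F=\{j:\hat\beta_j>0\}$ and $T=\{j:\beta_j\ge0\}$. By (4), in expectation $F$ misses only $O(\eta)p$ nulls and positive signals. The positive signals then account for all but $O(\eta)p$ of the true discoveries, so $F$ contains only $O(\eta)p$ negative signals. Thus $\mathbb E|F\triangle T|=O(\eta)p$, where $T$ has density $1-\epsilon+\theta\epsilon+O(\eta)$. Lemma 3.5 with $\xi=\mathbf 1$ gives $\delta\ge\psi(1-\epsilon+\theta\epsilon)$. ∎

### 3.5 Proof of Theorem 4

After rescaling and changing sign, assume $|\Pi|\le1$ and $\mu=\mathbb E\Pi>0$. Let $\Lambda=[36,52]$. We build a network on $2m$ nodes.

The first $m$ nodes have $h_i=\beta_i-\lambda<-1$, so $\Delta_i=-\beta_i$. Later nodes may therefore use $Y=-(\mu m)^{-1}\sum_i\Delta_i$, which tends to 1 in probability. Index the other $m$ nodes by $j=1,\dots,m$, and set $h_j=\beta_j+x_j$, where
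$$x_1=3\lambda-132Y,\qquad x_{j+1}=4(2\Delta_j-x_j)-\lambda=4\big(|x_j+\beta_j|-\beta_j\big)-\lambda .$$
Each $x_j$ is linear in $\lambda$ and the earlier $\Delta_i$, so this is a network.

Suppose $|Y-1|\le1/33$. Then the range of $x_1$ on $\Lambda$ covers $[-20,20]$. Assume inductively that the continuous function $x_j(\lambda)$ covers $[-20,20]$ on some subinterval. Pass to a further subinterval that it maps onto $[2,20]$ if $\beta_j=0$, and onto $[-20,-2]$ otherwise. Where $|x_j|=2$ we have $x_{j+1}\le16-36=-20$. Where $|x_j|=20$ we have $x_{j+1}\ge72-52=20$. So the induction continues.

We obtain a $\lambda$ at which $h_j\ge2$ for every null among the last $m$ nodes, and $h_j\le-1$ for every other node. Apply Lemma 3.3 with $H=\tau=1$. At this $\lambda$, the minimizer of (1) selects exactly those nulls, and $\|b-\beta\|_1\le42m$.

Now use the two-anchor embedding with $m$ a sufficiently small multiple of $p$. Then $2m+2\le n$ and (3) holds. The Lasso selects $(1-\epsilon+o(1))m$ nulls and nothing else except the two anchors. ∎

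## 4 An Illustration

Take $\epsilon=0.3$, as in the main figures of [1]. Random guessing has FDP $0.7$. The worst-case FDP of the Lasso is $0.824$ for symmetric effects, $0.959$ when one effect in ten is negative, and $1$ when all effects are positive.

At $\delta=0.5$, the Gaussian design is beyond the Donoho–Tanner transition and cannot reach full power at any FDP. Since $\psi(0.3)\approx0.462$, another design gives power arbitrarily close to one with FDP arbitrarily close to zero, for a suitable positive prior. Below $\psi(0.3)$, no design and no prior can do so.

## 5 Conclusions and Future Works

The random-guess boundary of the Lasso tradeoff diagram comes from the design. What the Lasso guarantees by itself is the ceiling $q_\theta$, and for every prior this is the best possible guarantee.

Three questions remain. First, below the thresholds of Theorem 3 we have not determined the whole region $\mathcal A_\theta$. For $\delta<1$ we also leave open its better-than-random part when $\theta>0$, and the necessity of the threshold in (b) when $\theta=1/2$. Second, Theorem 2 tolerates noise, but the constructions attaining the thresholds $\psi$ use $\sigma=0$, and we do not know whether noise moves these thresholds. Third, our designs are strongly correlated. It would be useful to know how far above $1-\epsilon$ the FDP can rise at a given condition number.

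# Appendices

## A Basic Lemmas

*Proof of Lemma 3.2.* Let $C\in\mathbb R^{L\times m}$ have entries $C_{lj}=c_j\mathbf 1_{\{l=1\}}+t_j/L$. The lower part of node $j$ is $AC_j$, and $|C_{lj}|\le3$. Consider the vector equal to $s_1b$ on the nodes, to zero on the feeders, and on the anchors to
$$B+C(\beta^{\rm node}-s_1b)+\beta^{\rm anchor}+A^{-1}z''-\lambda\Gamma^{-1}s .$$
By (2), the anchor coefficients have signs $s$. The lower part of the residual is $\lambda A\Gamma^{-1}s$, so the inner products of the columns with the residual are:

- $\lambda s_l$ for anchor $l$;
- $\pm\lambda(s_l/2+t_0\bar s)\in(-\lambda,\lambda)$ for a feeder of type $l$;
- $Z^\top\big(Z(\beta^{\rm node}-s_1b)+z'\big)+\lambda(s_1c+\bar s\,t)$ for the nodes.

The last vector equals $s_1\big[Z^\top Z(s_1\beta^{\rm node}-b)+\lambda c+e\big]$, which lies in $\lambda\,\partial\|s_1b\|_1$ by optimality in (1). So the candidate is a solution, with the stated strictly inactive coordinates.

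Any other solution has the same residual. It therefore vanishes on the feeders, and $s_1$ times its node part satisfies the optimality condition of (1), so equals $b$. The anchor part is then determined because $A$ is invertible. ∎

*Proof of Lemma 3.3.* For $\omega,\nu\in(0,1)$, put $\Omega=\operatorname{diag}(\omega,\dots,\omega^m)$ and $v(b)=(I-W)(b-\beta)-\lambda o$. Define
$$f(b)=\tfrac12v(b)^\top\Omega\,v(b),\qquad Z=\nu\,\Omega^{1/2}(I-W),\qquad c=\mathbf 1+\nu^2(I-W)^\top\Omega\,o .$$
Writing $x_-=\max(-x,0)$, the objective in (1) equals, up to a constant,
$$\nu^2f(b)-e^\top b+2\lambda\sum_j(b_j)_- . \tag{6}$$
Let $e'=\nu^{-2}\Omega^{-1}e$, and set
$$\Phi(b)=b-\Omega^{-1}\nabla f(b)+e'=\beta+\lambda o+W(b-\beta)+\Omega^{-1}W^\top\Omega\,v(b)+e'.$$

Because $W$ is strictly lower triangular, $\Omega^{-1}W^\top\Omega=O(\omega)$. For the same reason, $W$ has operator norm at most $1/4$ in the norm $\max_jQ^{-j}|b_j|$ when $Q$ is large. Hence, for small $\omega$, the map $b\mapsto\Phi(b)_+$ is a $\frac12$-contraction in that norm. Let $b$ be its fixed point.

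Uniformly over the allowed $\beta$ and $\lambda$, we have $\Phi(h_+)=h+O(\omega)+e'$. We can thus fix $\omega$ and $r'\in(0,1)$, independently of $\nu$, so that $\|e'\|_\infty\le r'$ implies $\|\Phi(b)-h\|_\infty<\tau$. In particular $\|b-h_+\|_\infty<\tau$.

At $b$, the smooth part of (6) has gradient $\nu^2\Omega\,\Phi(b)_-$. Choose $\nu$ so small that this is always less than $2\lambda$ in every coordinate, and that $(Z,c)$ is a module. The gradient is zero where $b_j>0$ and lies in $[0,2\lambda)$ elsewhere, so $b$ minimizes (6). If $h_j\le-\tau$, the $j$th entry lies in $(0,2\lambda)$, which is strict inactivity. Take $r=r'\nu^2\omega^m$. ∎

## B Polytope Lemmas

*Proof of Lemma 3.4.* Let $U$ have columns $(1,j,\dots,j^{d-1})^\top$ for $j\le m$, and put $b^0=\beta+o\mathbf 1$. We first show that whp
$$b^0\text{ is the only nonnegative solution of }Ub=Ub^0. \tag{7}$$
Scan from left to right, and whenever an uncovered $i\in T$ is met, cover the pair $\{i,i+1\}$. Each cycle uses $(1-x)/x+2$ indices on average. By the law of large numbers the $k$ pairs satisfy $2k/m\to\psi(x)$, so whp $2k<d$.

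The polynomial $P(t)=\prod(t-i)(t-i-1)$, with the product over the pairs, has degree less than $d$. It vanishes at the covered integers and is positive at all other integers. Any nonnegative solution has $\sum_jP(j)b_j=\sum_jP(j)b^0_j=0$, so it is supported on the covered indices. The corresponding columns of $U$ are independent, which proves (7).

For $w\in\mathbb R^m$, $\gamma\ge0$ and $g_j=j^d$, define
$$f(b)=\tfrac12\|U(b-\beta-w)\|_2^2+\gamma g^\top b,\qquad Z=\nu U,\qquad c=\mathbf 1-\frac{\nu^2}{\lambda}(\gamma g-U^\top Uw).$$
For small $\nu$ this is a module, and its objective is $\nu^2f(b)+2\lambda\sum_j(b_j)_-$ up to a constant.

For the first module take $w=o\mathbf 1$ and $\gamma=0$. Under (7), this nonnegative objective vanishes only at $b^0$.

For the second, note that $\beta$ takes finitely many values, so each of the following choices can be made for all of them at once. Choose $w\ge o\mathbf 1$ close to $o\mathbf 1$ such that $U(\beta+w)$ is never in the span of $d-1$ columns of $U$. Then choose $\gamma>0$ small, and let $b$ minimize $f$ over the nonnegative orthant.

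Comparison with the feasible point $\beta+w$ shows that $Ub\to U(\beta+w)$ as $\gamma\to0$. So $b$ has at least $d$ nonzero entries. The first row of $U$ bounds $\|b\|_1$, so (7) and compactness make $b$ as close to $b^0$ as we wish. In particular its support contains $T$, and $\|b-\beta\|_1\le2m$.

As a function of $j$, $\partial_jf(b)$ is a polynomial of degree exactly $d$, and it vanishes on the support. So the support has size $d$ and the gradient is positive off it. Choose $\nu$ small enough that $\nu^2\partial_jf(b)<2\lambda$ for all $j$. Then $b$ minimizes (1), and its zero coordinates are strictly inactive. Its $d$ active columns are independent, so it is the unique minimizer. ∎

*Proof of Lemma 3.5.* A unique Lasso solution $b$ is also the unique minimizer of $\|b'\|_1$ subject to $Xb'=Xb$. By [19], its active columns are independent, and some $w$ satisfies $X_j^\top w=\operatorname{sign}(b_j)$ on its support and $|X_j^\top w|<1$ elsewhere. Hence, for each $F\in\mathcal F$, the points $\xi_jX_j$ with $j\in F$ are linearly independent and lie on a hyperplane $\{v:w^\top v=1\}$, with all other points $\xi_jX_j$ strictly below it.

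This property survives a small perturbation of the points. After perturbing them into general position, their convex hull is a simplicial $n$-polytope with at most $p$ vertices, and each $F\in\mathcal F$ is the vertex set of a proper, possibly empty, face.

Let $f_{k-1}$ count the faces with $k$ vertices. The $h$-vector of the polytope is defined by
$$\sum_{k=0}^nf_{k-1}x^k(1-x)^{n-k}=\sum_{i=0}^nh_ix^i .$$
The Dehn–Sommerville relations state that $h_i=h_{n-i}$. The Upper Bound Theorem [14] states that $0\le h_i\le\binom{p-n-1+i}{i}$. Therefore
$$\mathbb P(T\in\mathcal F)\le(1-x)^{p-n}\sum_{i=0}^nh_ix^i\le2\sum_{i\le n/2}\binom{p-n-1+i}{i}x^i(1-x)^{p-n}.$$
The last sum is the probability that Bernoulli$(x)$ trials give at most $n/2$ successes before their $(p-n)$th failure. This is the stated binomial probability.

The condition $\delta<\psi(x_0)$ is equivalent to $x_0(1-\delta/2)>\delta/2$. By Hoeffding's inequality, the bound is then at most $e^{-c_0p}$ for some $c_0>0$, all large $p$ and all $x$ near $x_0$. Enlarging $\mathcal F$ by Hamming distance $\zeta p$ multiplies its probability by at most
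$$\sum_{i\le\zeta p}\binom pi\max\Big\{\frac{x}{1-x},\frac{1-x}{x}\Big\}^i,$$
which is at most $e^{c_0p/2}$ when $\zeta$ is small. ∎
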